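# Nonnegative deblurring in nearly linear time for Gaussian and related blurs: Landweber iterations beyond circulant preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Circulant preconditioning is a standard remedy for the slowness of the projected Landweber method. We show that it has a hard limit for two-dimensional Gaussian blur with Dirichlet boundary conditions. On large images, no fixed positive semidefinite circulant improves the worst-case squared residual after $k$ steps by more than a factor $O(\log^{3/2}k)$, provided that the blur is at least $C\sqrt{\log k}$ pixels wide.

We then construct preconditioners that split pixels into nonnegative shares. For the same problem they yield the nonnegative Tikhonov solution with parameter $\alpha$, to accuracy $\varepsilon$, in $N\,\mathrm{polylog}(N/\alpha\varepsilon)$ expected arithmetic operations, where $N$ is the number of pixels. This holds for all data and all blur widths between one pixel and the image size.

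Under periodic boundary conditions we bound the cost for every blur by a covering number of its transfer function. The cost is nearly linear for Gaussian and turbulence blurs. It is also nearly linear for diffraction-limited blurs, and for blurs of fixed support, if an arbitrarily small fixed fraction of the bandwidth, respectively of the frequencies, is given up.

**Keywords:** Landweber, nonnegativity, two-level Toeplitz and circulant matrices, preconditioning, complexity.
**AMS SC:** 65F22, 65F08, 65Y20, 90C20.

## 1 Introduction

A space-invariant imaging system turns an object $f_*$, sampled on $N=n^d$ pixels, into the data $g=Af_*+\omega$. Here $\omega$ is the noise and $A$ is the convolution with a real point spread function (PSF) $K$. The matrix $A$ is multilevel circulant under periodic boundary conditions and multilevel Toeplitz under Dirichlet ones. Since intensities cannot be negative, the basic regularized reconstruction is

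$$f_\alpha=\arg\min_{f\in\mathcal C}\ \|Af-g\|^2+\alpha\|f\|^2 , \tag{1}$$

where $\mathcal C$ is the nonnegative cone or, more generally, any box $\{\underline f\le f\le\overline f\}$ containing the origin. We assume $\|A\|\le1$ and $0<\alpha\le1$.

To solve (1) *to accuracy* $\varepsilon\le 1/2$ means to find $f\in\mathcal C$ with $\|f-f_\alpha\|\le\varepsilon\|g\|$. We count real arithmetic operations and evaluations of elementary functions. The dimension $d$ is fixed, and $\tilde O$ hides fixed powers of $\log(2N/\alpha\varepsilon)$.

With periodic boundary conditions and no constraint, (1) costs a few FFTs for any $\alpha$. The projected Landweber method [9] handles the constraint, but needs about $1/\alpha$ steps to resolve the components with squared singular value $\alpha$. Building on [12, 18], Brianzi, Di Benedetto and Estatico [4] proposed the iteration

$$f_{k+1}=P_+\big[f_k+DA^T(g-Af_k)\big], \tag{2}$$

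where $P_+$ takes the positive part and $D$ is a filtered circulant, in which we include the step length.

Their experiments show large savings, while their analysis concerns (2) without $P_+$. In the Dirichlet case it shows that all but $o(N)$ Fourier vectors are approximate eigenvectors of $DA^TA$. The question behind their work remains: can preconditioning make ill-conditioning harmless when both the sign constraint and a true boundary are present?

Accelerated gradient methods [15], and splitting methods with circulant solves [11], solve (1) with $\tilde O(N\alpha^{-1/2})$ operations. Quasi-Newton, scaled gradient, conjugate gradient and multilevel schemes [13, 3, 20, 1] are effective in practice. To our knowledge, none of them has a worst-case bound that is both nearly linear in $N$ and polylogarithmic in $1/\alpha$. Such a bound is known for nonnegative quadratic programs whose Hessian is a graph Laplacian [5]. A Gaussian blur is far from that class, since its inverse has neither finite order nor a maximum principle.

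We prove the following.

- *Fixed circulants cannot remove the ill-conditioning.* Consider two-dimensional Gaussian blur of width $\sigma\ge C\sqrt{\log k}$, with Dirichlet conditions and $n$ large. Every stable positive semidefinite circulant leaves a worst-case squared residual of at least $c/(k\log^{3/2}k)$ after $k$ steps (Theorem 4.1). The choice $D=I$ already gives $1/(2k+1)$.
- *Other preconditioners can.* For the same blur and boundary conditions, with $1\le\sigma\le n$, problem (1) is solved by $O(\log(2/\alpha\varepsilon))$ preconditioned projected Landweber steps. The total expected cost is $\tilde O(N)$ (Theorem 4.2 and Corollary 4.1).
- *Every periodic blur is covered by one bound.* The expected cost is $\tilde O(N\nu^2)$, where $\nu$ measures the set on which the logarithm of the regularized symbol is steep (Theorem 2.1). The number $\nu$ is polylogarithmic for Gaussian and turbulence blurs. For radially nonincreasing transfer functions and for PSFs of fixed support, it becomes so after the data are slightly filtered (Corollary 3.1).

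The main idea is to split pixels into nonnegative shares, which enlarges the image by a bounded factor. In the enlarged space the Hessian can be replaced, up to a constant, by a matrix with essentially one-dimensional structure. The constraint remains a box.

Several ingredients are borrowed. Definition 2.1 is a sign-preserving form of the fictitious space lemma [14]. Partitions of unity are the usual way to decompose constraints in Schwarz methods [22], where positivity of coarse spaces is a known obstacle [17]. The outer iteration is the proximal scheme also used in [5], and the inner problems are solved by the algorithm of Dong, Lee and Ye [8]. Windows whose squares sum to one come from local Fourier analysis [6] and from the IMS localization formula [7]. Theorem 4.1 is in the spirit of [21], which limits eigenvalue clustering for multilevel circulants.

N.B.: these are complexity results. The logarithmic exponents are large, and we claim neither practical efficiency nor floating-point stability.

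In §2 we introduce the preconditioners and analyse the periodic case. In §3 we treat specific blurs and the choice of filters. Dirichlet conditions are studied in §4, and §5 lists what remains open.

## 2 Projected Landweber method and its preconditioning

Put
$$H=A^TA+\alpha I,\qquad \|f\|_H^2=f^THf,\qquad J(f)=\tfrac12\big(\|Af-g\|^2+\alpha\|f\|^2\big).$$
We scale the data so that $\|g\|=1$. Then $\alpha\|f_\alpha\|^2\le2J(0)=1$, so we may clip all bounds of the box to $[-\alpha^{-1/2},\alpha^{-1/2}]$. The letters $c,C$ denote positive constants depending at most on $d$.

A gradient step preconditioned by $D$ should be followed by the projection in the metric $D^{-1}$. Otherwise the minimizer need not be a fixed point [2]. For $D\approx H^{-1}$ this projection is as hard as (1) itself, so we perform it in a larger space.

### 2.1 Splitting preconditioners

**Definition 2.1** A *splitting preconditioner* for $H$ with *distortion* $\gamma\ge1$ is a triple of matrices $(V,R,B)$ with the following properties. The entries of $V$ and $R$ are nonnegative, $RV=I$, $B$ has full column rank, and for all $z$ and $f$
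$$\|Rz\|_H\le\|Bz\|,\qquad \|BVf\|^2\le\gamma\|f\|_H^2 . \tag{3}$$
The *span* of a row of $B$ is the interval of indices from its first to its last nonzero entry. The *width* is the largest number of spans containing a common index.

Spectrally equivalent matrices share their preconditioners. Indeed, if $c_1H'\preceq H\preceq c_2H'$ and $(V,R,B)$ serves for $H'$, then $(V,R,\sqrt{c_2}B)$ serves for $H$, with distortion $\gamma c_2/c_1$.

Let $\tilde{\mathcal C}=\{V\underline f\le z\le V\overline f\}$. Nonnegativity and $RV=I$ give $V\mathcal C\subset\tilde{\mathcal C}$ and $R\tilde{\mathcal C}\subset\mathcal C$. Starting from $f_0=0$, we iterate
$$f_{k+1}=Rz_k,\qquad z_k=\tilde P\big[Vf_k-(B^TB)^{-1}R^T\nabla J(f_k)\big], \tag{4}$$
where $\tilde P$ projects onto $\tilde{\mathcal C}$ in the metric $B^TB$. Equivalently, $z_k$ minimizes over $\tilde{\mathcal C}$ the function
$$q_k(z)=\nabla J(f_k)^TR(z-Vf_k)+\tfrac12\|B(z-Vf_k)\|^2 .$$

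**Lemma 2.1** *Let $z_k\in\tilde{\mathcal C}$ minimize $q_k$ up to an additive error $\alpha\varepsilon^2/(4\gamma)$ at each step. Then $\|f_k-f_\alpha\|\le\varepsilon$ for $k\ge\gamma\log(2/\alpha\varepsilon^2)$.*

**Proof.** Let $\mathcal E_k=J(f_k)-J(f_\alpha)$ and $e=f_\alpha-f_k$. The first inequality in (3) gives $J(f_{k+1})\le J(f_k)+q_k(z_k)$. The point $V(f_k+e/\gamma)$ lies in $\tilde{\mathcal C}$. By the second inequality, the value of $q_k$ there is at most
$$\gamma^{-1}\big(\nabla J(f_k)^Te+\tfrac12\|e\|_H^2\big)=-\mathcal E_k/\gamma .$$
Hence $\mathcal E_{k+1}\le(1-1/\gamma)\mathcal E_k+\alpha\varepsilon^2/(4\gamma)$. Since $\mathcal E_0\le1/2$, we get $\mathcal E_k\le\alpha\varepsilon^2/2$ for the stated $k$. Optimality of $f_\alpha$ gives $\mathcal E_k\ge\frac\alpha2\|e\|^2$. ∎

Small width makes each step cheap, by the following result.

**Theorem A** [8, Theorem 1.3] *Consider the minimization of $b^Tx$ subject to $Zx=h$ and $x\in\mathcal K=\prod_i\mathcal K_i$, with $p$ variables. Assume that $Z$ has full row rank, and that the $\mathcal K_i$ are convex sets of bounded dimension with constant-time membership tests. Join two rows of $Z$ when they involve a common block of variables, and let a tree decomposition of width $\tau$ of this graph be given. Let $\mathcal K$ have diameter $R_0$ and contain the ball of radius $r_0$ around a known feasible point.*

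*Then, for $0<\varepsilon'\le1/2$, a feasible point whose value is within $\varepsilon'\|b\|R_0$ of the minimum can be found in expected time $p\,\tau^2\log(R_0/r_0)\log(R_0/r_0\varepsilon')$, up to polylogarithmic factors.*

**Lemma 2.2** *Let a splitting preconditioner of distortion $O(1)$ and width $\tau$ be given, whose matrices have at most $N_1$ rows and columns. Suppose that $N_1$ and all entries are bounded by a fixed power of $2N/\alpha$, and that products with $A,V,R$ and their transposes cost $\tilde O(N_1)$. Then (1) is solved to accuracy $\varepsilon$ by $O(\log(2/\alpha\varepsilon))$ steps of (4), with $\tilde O(N_1\tau^2)$ expected operations in total.*

**Proof.** Parametrize each side of $\tilde{\mathcal C}$ affinely by $[-1,1]$. Up to a constant, $q_k$ becomes $b^Tx+\frac12\|B'x\|^2$, where $B'$ vanishes wherever $B$ does. Discard the zero rows of $B'$, and let $\Theta\ge1$ bound the $\ell_1$ norms of the others. An equivalent problem is to minimize $b^Tx+\frac12\Theta^2\sum_j y'_j$ subject to
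$$B'x=\Theta y,\qquad x_i\in[-1,1],\qquad y_j^2\le y'_j\le1 .$$

The equations have full row rank. The point $x=0$, $y=0$, $y'_j=1/2$ is feasible and allows $r_0=1/4$. For each index $i$, collect in one bag the rows whose span contains $i$. These bags form a path decomposition of width less than $\tau$.

The quantities $R_0$, $\Theta$ and $\|b\|$ are polynomial in $2N/\alpha$. Theorem A therefore reaches the precision required by Lemma 2.1 in $\tilde O(N_1\tau^2)$ expected operations. ∎

### 2.2 Complexity analysis: periodic boundary conditions

Frequencies lie in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $|\cdot|$ is the maximum-norm distance. Let $G_m=(m^{-1}\mathbb Z/\mathbb Z)^d$ and $G=G_n$. The transfer function of the PSF is $a(\xi)=\sum_xK_xe^{-2\pi i\xi\cdot x}$.

In the periodic case $H$ is the circulant with symbol $w=|a|^2+\alpha$. We only use that $w:G\to[\alpha,2]$ is even. The filters of [4] limit the size of the inverse symbol, whereas ours limits the slope of its logarithm.

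**Definition 2.2** For $r>0$ let
$$w_r(\xi)=\min_{\zeta\in G}w(\zeta)\,e^{|\xi-\zeta|/r},\qquad S_r=\{\xi\in G:\ w_r(\xi)<w(\xi)\}.$$
The *steepness number* $\nu(w)$ is the least positive integer such that, for every $r>0$, the set $S_r$ is covered by $\nu(w)$ cubes of radius $r$.

The function $w_r$ is even and nonincreasing in $r$. It satisfies
$$\alpha\le w_r\le w,\qquad w_r(\xi)\le e^{|\xi-\zeta|/r}w_r(\zeta). \tag{5}$$
It is computed in $O(N\log N)$ operations by Dijkstra's algorithm on $G$, with initial labels $\log w$ and edges of length $1/(nr)$ to the $3^d-1$ neighbours.

Fix $\Lambda=\lceil c_0\log(2N/\alpha)\rceil$, with $c_0=c_0(d)$ sufficiently large. Let $\phi_0(t)=e^{-1/t}$ for $t>0$ and $\phi_0(t)=0$ otherwise, and put
$$\phi(t)=\frac{\phi_0(t)}{\sqrt{\phi_0(t)^2+\phi_0(1-t)^2}} .$$
This function rises from 0 to 1 on $[0,1]$, and $\phi(t)^2+\phi(1-t)^2=1$. It belongs to the Gevrey class of order two [19], that is, $|\phi^{(p)}|\le C^pp^{2p}$ for $p\ge1$.

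**Lemma 2.3** *For integers $x_1<x_2$ and $\beta\ge1$, let*
$$\theta(x)=\phi\Big(\frac{x-x_1}{\beta}\Big)\,\phi\Big(\frac{x_2-x}{\beta}\Big),\qquad \hat\theta(\xi)=\sum_{x\in\mathbb Z}\theta(x)e^{-2\pi i\xi x}. \tag{6}$$
*Then $|\hat\theta(\xi)|\le\min\{x_2-x_1,\ 1/(2|\xi|)\}$. Moreover, $|\hat\theta(\xi)|\le(x_2-x_1+\Lambda)e^{-2\Lambda}$ when $|\xi|\ge\Lambda^3/\beta$.*

**Proof.** We have $0\le\theta\le1$, the variation of $\theta$ is at most 2, and $|1-e^{-2\pi i\xi}|\ge4|\xi|$. One summation by parts gives the first claim.

The difference of order $\Lambda$ of $\theta$ is bounded by $(C\Lambda^2/\beta)^\Lambda$ and is supported on at most $x_2-x_1+\Lambda$ points. Summing by parts $\Lambda$ times gives the bound $(x_2-x_1+\Lambda)(C/\Lambda)^\Lambda$, which proves the second claim. ∎

We now cut the image recursively into overlapping smaller tori. Put $n_0=n$. As long as $n_j>\Lambda$, let
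$$h_j=\lceil n_j/2\rceil,\qquad\beta_j=\lceil n_j/\Lambda\rceil,\qquad n_{j+1}=h_j+\beta_j ,$$
and let $L$ be the first index with $n_L\le\Lambda$. Since $2n_{j+1}\le(1+5/\Lambda)n_j$, we have $L\le\Lambda$.

The space $X_j$ consists of $2^{dj}$ *blocks*, each an image on $\mathbb Z_{n_j}^d$. Its dimension is at most $(1+5/\Lambda)^{dL}N\le e^{5d}N$.

In one dimension, let $\theta_1$ and $\theta_2$ be given by (6) with $\beta=\beta_j$ and with $(x_1,x_2)$ equal to $(0,h_j+\beta_j)$ and $(h_j,n_j+\beta_j)$, respectively. Their squares, periodized modulo $n_j$, sum to one.

Each $\theta_i$ is supported in an interval of $n_{j+1}$ integers, which we identify with $\mathbb Z_{n_{j+1}}$ by reduction. Thus $f\mapsto(\theta_1f,\theta_2f)$ maps one $n_j$-periodic signal isometrically to two $n_{j+1}$-periodic signals.

Taking the $d$-fold tensor power on each block defines an isometry $W_j:X_j\to X_{j+1}$. Its entries are nonnegative, with at most one nonzero in each row.

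Extend any even function $v$ on $G$ to $\mathbb T^d$ by averaging its values at the coordinatewise nearest grid points. This extension is linear and preserves evenness and positivity. Let $M_j(v)$ act on each block of $X_j$ as the real symmetric circulant with symbol $v|_{G_{n_j}}$.

**Lemma 2.4** *Let $0\le j<L$, $r_j=\Lambda^{d+6}/n_j$, $v=w_{r_j}$ and $\lambda=(1+3\Lambda^{-2})^2$. Then*
$$W_j^TM_{j+1}(v)W_j\preceq\lambda M_j(v),\qquad W_jM_j(v)W_j^T\preceq\lambda M_{j+1}(v).$$

**Proof.** It suffices to consider one block of $X_j$. In the unitary Fourier bases, the one-dimensional map has entries
$$(n_jn_{j+1})^{-1/2}\,\hat\theta_i(\zeta-\xi).$$
They have modulus at most 1. By the first bound of Lemma 2.3, their absolute row and column sums are at most $C\log(2n)\le\Lambda$. By the second, they are at most $3e^{-2\Lambda}$ when $|\zeta-\xi|>\rho:=\Lambda^4/n_j$. In $d$ dimensions the sums are at most $\Lambda^d$, and the last bound is unchanged.

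The matrix $M_{j+1}(v)^{\pm1/2}W_jM_j(v)^{\mp1/2}-W_j$ is obtained by multiplying these entries by $(v(\zeta)/v(\xi))^{\pm1/2}-1$. We split it according to the size of $|\zeta-\xi|$.

For $|\zeta-\xi|\le\rho$, (5) gives $|\log(v(\zeta)/v(\xi))|\le(\rho+1/n)/r_j\le2\Lambda^{-d-2}$. The multiplier is then at most $2\Lambda^{-d-2}$ in modulus. By the Schur test, this part has norm at most $2\Lambda^{-2}$.

Elsewhere the multiplier is at most $\sqrt{2/\alpha}$ in modulus. That part has Frobenius norm at most $CN\alpha^{-1/2}e^{-2\Lambda}\le\Lambda^{-2}$.

Hence $\|M_{j+1}(v)^{\pm1/2}W_jM_j(v)^{\mp1/2}\|^2\le\lambda$. The two signs give the two inequalities. ∎

**Theorem 2.1** *For every even $w:G\to[\alpha,2]$, the circulant with symbol $w$ has a splitting preconditioner $(V,V^T,B)$ of distortion 4 and width $\tilde O(\nu(w))$. The matrix $V$ has $O(N)$ rows, each with at most one nonzero entry, and $B$ has $\tilde O(N)$ rows. The triple is constructed in $\tilde O(N\nu(w))$ operations.*

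*Consequently, for every PSF with periodic boundary conditions, (1) is solved to accuracy $\varepsilon$ in $\tilde O(N\nu(w)^2)$ expected operations, where $w=|a|^2+\alpha$.*

**Proof.** Put $v_0=w$, $v_{j+1}=w_{r_j}$ for $0\le j<L$, and $v_{L+1}=0$. The radii $r_j$ increase, so $v_j\ge v_{j+1}$. Let $T_L=I$ and $T_j=T_{j+1}W_j$; these are isometries into $X_L$. Define
$$\tilde H_j=\sum_{i=j}^LT_i\,M_i(v_i-v_{i+1})\,T_i^T .$$

We claim that
$$T_j^T\tilde H_jT_j\preceq\lambda^{L-j}M_j(v_j),\qquad T_jM_j(v_j)T_j^T\preceq\lambda^{L-j}\tilde H_j. \tag{7}$$
For $j=L$ both are equalities. Assuming (7) for $j+1$, Lemma 2.4 gives
$$T_j^T\tilde H_jT_j\preceq M_j(v_j-v_{j+1})+\lambda^{L-j-1}W_j^TM_{j+1}(v_{j+1})W_j\preceq\lambda^{L-j}M_j(v_j)$$
and
$$T_jM_j(v_j)T_j^T\preceq T_jM_j(v_j-v_{j+1})T_j^T+\lambda\,T_{j+1}M_{j+1}(v_{j+1})T_{j+1}^T\preceq\lambda^{L-j}\tilde H_j .$$
This proves the claim.

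Write $M_j(v_j-v_{j+1})=\Phi_j^T\Phi_j$. For each block, $\Phi_j$ has one row for each frequency $\xi$ at which $v_j-v_{j+1}$ is nonzero. This row is a multiple of $\cos2\pi\xi\cdot x+\sin2\pi\xi\cdot x$.

Let $V=T_0$, and let $B$ be the stack of the matrices $\sqrt2\,\Phi_jT_j^T$. Then $B^TB=2\tilde H_0\succeq2\alpha I$. Since $\lambda^L\le2$, inequalities (7) for $j=0$ give (3) with $\gamma=4$.

It remains to bound the width. For $j<L$, the function $v_j-v_{j+1}$ vanishes on $G\setminus S_{r_j}$, because $v_{j+1}\le v_j\le w$. Its extension is therefore supported in $\nu(w)$ cubes of radius $r_j+1/(2n)$. Hence each block of level $j$ contributes at most $\nu(w)(2\Lambda^{d+6}+2)^d$ rows. A block of level $L$ contributes at most $\Lambda^d$ rows.

The blocks form a tree. Order the coordinates of $X_L$ by a depth-first traversal of it. The rows of a block are then supported in the interval formed by its descendants, and each coordinate lies in $L+1$ such intervals. This gives width $\tilde O(\nu(w))$.

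The number of rows of $B$ is at most $\sum_j\dim X_j=O(N\Lambda)$. Each entry within these intervals is $O(1)$ and is computed in $O(\Lambda)$ operations. Lemma 2.2 completes the proof. ∎

## 3 Choice of filters and parameters

The construction needs no knowledge of $\nu(w)$, which only enters the cost. We now estimate it. Let $\ell=1+\log(2/\alpha)$, and let $\|\xi\|$ be the Euclidean distance from $\xi$ to $\mathbb Z^d$.

**Lemma 3.1** *Suppose that $|\log w(\xi)-\log w(\zeta)|\le s\,\big|\log\|\xi\|-\log\|\zeta\|\big|$ for all nonzero $\xi,\zeta\in G$. Then $\nu(w)\le C(s+\ell)^d$.*

**Proof.** If $\xi\in S_r$, some $\zeta$ satisfies $\log(w(\xi)/w(\zeta))>|\xi-\zeta|/r$. In particular $|\xi-\zeta|<r\ell$.

Suppose that $|\xi|\ge2\sqrt d\,(s+\ell)r$. Then $\|\zeta\|\ge\|\xi\|/2$, and the hypothesis gives
$$\log\frac{w(\xi)}{w(\zeta)}\le\frac{2s\sqrt d\,|\xi-\zeta|}{|\xi|}\le\frac{|\xi-\zeta|}{r},$$
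a contradiction. Thus $S_r$ lies in a cube of radius $2\sqrt d\,(s+\ell)r$. ∎

When the transfer function vanishes on a curve, $\nu(w)$ can be large. We then use a circulant $D$ with $0\preceq D\preceq I$ to damp the offending frequencies. By the *weighted problem* we mean (1) with $D^{1/2}A$ and $D^{1/2}g$ in place of $A$ and $g$.

**Corollary 3.1** *Assume periodic boundary conditions, and let $0<\eta<1$. The following expected costs suffice for accuracy $\varepsilon$.*

1. *If $|a(\xi)|=\exp(-(\sigma\|\xi\|)^q)$ with $0<q\le2$, then (1) costs $\tilde O(N)$, uniformly in $\sigma>0$.*
2. *If $|a(\xi)|=\varphi(\|\xi\|)$ with $\varphi$ nonincreasing, there is $D$ for which the weighted problem costs $\tilde O(N\eta^{-2d})$. The transfer function of $D^{1/2}A$ has modulus between $\varphi(e^\eta\|\xi\|)$ and $\varphi(\|\xi\|)$.*
3. *If $K_x=0$ for $|x|>m$, where $m\ge1$, there is $D$ for which the weighted problem costs $\tilde O(N(m/\eta)^{2d})$. At least $(1-\eta)N$ eigenvalues of $D$ equal 1.*

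**Proof.** 1. With $y=2(\sigma\|\xi\|)^q$, the derivative of $\log w$ with respect to $\log\|\xi\|$ has modulus
$$\frac{q\,ye^{-y}}{e^{-y}+\alpha}\le2\ell .$$
To see the bound, treat $y\le\ell$ and $y\ge\ell$ separately. Now apply Lemma 3.1 and Theorem 2.1.

In the other two cases we construct an even $w'$ with $\alpha\le w'\le w$. We give $D$ the eigenvalues $(w'-\alpha)/|a|^2$, and 1 where $a=0$. The weighted problem then has symbol $w'$.

2. Put $w'(0)=w(0)$ and, for $\xi\ne0$,
$$w'(\xi)=\min_{\zeta\in G\setminus\{0\}}w(\zeta)\exp\Big(\frac\ell\eta\,\big|\log\|\xi\|-\log\|\zeta\|\big|\Big).$$
This is computed by sorting the radii and sweeping twice. It satisfies Lemma 3.1 with $s=\ell/\eta$. The terms with $\|\zeta\|>e^\eta\|\xi\|$ exceed 2, and all the others are at least $\varphi(e^\eta\|\xi\|)^2+\alpha$. This gives the bounds on the transfer function.

3. Take $r=c\eta/(m\ell^2)$ with $c$ small, and $w'=\min\{w,e\,w_r\}$. Then $w_r\le w'\le e\,w_r$. By (5), the steep sets of $w_r$ are empty at radii up to $r$, so $\nu(w_r)\le(1+1/r)^d$. This gives the cost.

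If $w'(\xi)<w(\xi)$, there is $\zeta\in G$ with $1/n\le|\xi-\zeta|<r\ell$ and $w(\xi)>e\,w(\zeta)$. Hence the grid cell centred at $\xi$ lies within $2r\ell$ of a level set $\{|a|^2+\alpha=\alpha e^j\}$ with integer $1\le j\le\ell$.

Use the $2^d$ charts $\tan\pi(\xi_i-c_i)$ with $c_i\in\{0,1/2\}$ and $|\xi_i-c_i|\le1/3$. In each of them, such a level set is the zero set of a nonzero polynomial of degree $O(m)$. By Wongkew's theorem [23], a zero set of degree $p$ in a fixed ball has a $\rho$-neighbourhood of volume $O(p\rho)$ when $p\rho\le1$. The exceptional cells therefore have total volume $O(mr\ell^2)\le\eta$. ∎

Case 1 includes the Gaussian ($q=2$) and long-exposure atmospheric turbulence ($q=5/3$, see [10]). Case 2 includes the Airy pattern of a circular aperture, with the aperture effectively reduced by at most the factor $e^{-\eta}$. Case 3 includes out-of-focus and motion blurs of fixed size.

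Since the cost is polylogarithmic in $1/\alpha$, this parameter can be chosen for accuracy alone. Suppose that $f_*\in\mathcal C$, $\|\omega\|\le\delta$ and $\|f_*\|\le E$, with $\delta\le E$. The choice $\alpha=\delta^2/E^2$ gives
$$\|f_\alpha-f_*\|_H^2\le2J(f_*)\le2\delta^2 .$$
The same holds for the weighted problems, because $D\preceq I$ does not amplify the noise. Further convergence results for $f_\alpha$ are in [16].

## 4 Complexity analysis: the Toeplitz case

Let $d=2$, $\Omega=\{0,\dots,n-1\}^2$ and $A=(K_{x-y})_{x,y\in\Omega}$. The *Gaussian PSF* of width $\sigma\ge1$ is $K=p\otimes p$, where $p_x$ is proportional to $e^{-x^2/2\sigma^2}$ and $\sum_{x\in\mathbb Z}p_x=1$. By Poisson summation,
$$\hat p(\xi)=\frac{\sum_je^{-2\pi^2\sigma^2(\xi+j)^2}}{\sum_je^{-2\pi^2\sigma^2j^2}},\qquad \tfrac12\le \hat p(\xi)\,e^{2\pi^2\sigma^2\xi^2}\le3\quad\text{for }|\xi|\le\tfrac12. \tag{8}$$

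### 4.1 The limit of circulant preconditioning

Consider (2) without projection and with exact data. The residual is
$$g-Af_k=(I-ADA^T)^kA(f_*-f_0).$$
For positive semidefinite $D$, stability requires $\|ADA^T\|\le2$.

With $D=I$, the squared norm of $(I-ADA^T)^kA$ is at most $1/(2k+1)$. In the periodic case, the Tikhonov filter $D=H^{-1}$ lowers it to at most $\alpha/(2k)$. Under Dirichlet conditions almost none of this gain survives.

**Theorem 4.1** *There are absolute constants $c,C>0$ with the following property. Let $K$ be the Gaussian PSF, $k\ge2$, $\sigma\ge C\sqrt{\log k}$ and $n\ge n_*(\sigma,k)$. Then every symmetric positive semidefinite two-level circulant $D$ with $\|ADA^T\|\le2$ satisfies*
$$\|(I-ADA^T)^kA\|^2\ge\frac{c}{k\log^{3/2}k}.$$

**Proof.** *Step 1: the range of $A^T$ contains a jump.* Let $v^0$ be $p$ restricted to $x\ge0$ and extended by zero. We first show that
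$$|\hat v^0(\xi)|\ge\frac{c}{1+\sigma|\xi|}. \tag{9}$$
For $\sigma|\xi|\le1$ this follows from $\mathrm{Re}\,\hat v^0=(\hat p+p_0)/2$ and (8). For $\sigma|\xi|\ge1$ we use
$$\mathrm{Re}\big[(1-e^{-2\pi i\xi})\hat v^0(\xi)\big]=\sum_{x\ge1}(p_{x-1}-p_x)(1-\cos2\pi\xi x).$$
All terms are nonnegative. The interval $[\sigma,3\sigma]$ contains at least $\sigma$ integers, and on them $p_{x-1}-p_x\ge c/\sigma^2$. The sum of the cosines over these integers is at most $1/(2|\xi|)\le\sigma/2$. So the right-hand side is at least $c/\sigma$, which proves (9).

Let $h=\lceil\epsilon_0\sigma\rceil$, let $u$ equal $1/h$ on $\{0,\dots,h-1\}$ and zero elsewhere, and let $v$ be $p*u$ restricted to $\{0,\dots,n-1\}$. Write $\Delta$ for the difference operator on $\mathbb Z$. We have $\|\Delta p\|_1\le C/\sigma$ and $\|\Delta p\|_\infty+\|\Delta^2p\|_1\le C/\sigma^2$. Hence
$$(1+\sigma|\xi|)\,|\hat v(\xi)-\hat v^0(\xi)|\le\|v-v^0\|_1+\sigma\|\Delta(v-v^0)\|_1\le C\epsilon_0+o(1)$$
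as $n\to\infty$. For a small absolute $\epsilon_0$ and large $n$, therefore, $v$ satisfies (9) with a smaller constant.

*Step 2: stability limits $D$.* Let $\lambda_D(\xi)\ge0$, $\xi\in G$, be the eigenvalues of $D$. We have $A^T(u\otimes u)=v\otimes v$, $\|D^{1/2}A^T\|^2\le2$ and $\|u\otimes u\|^2\le C/\sigma^2$. Consequently
$$\frac1{n^2}\sum_{\xi\in G}\frac{\lambda_D(\xi)}{(1+\sigma|\xi_1|)^2(1+\sigma|\xi_2|)^2}\le\frac C{\sigma^2}. \tag{10}$$
In particular $\|D\|\le Cn^2\sigma^2$.

*Step 3: a slowly recovered object.* Fix a nonzero smooth $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$. For $1\le t\le\sigma/2-1$, let $F$ be the rapidly decreasing sequence on $\mathbb Z^2$ with
$$\hat F(\xi)=\psi\big(t(\sigma\xi_1-t)\big)\,\psi(\sigma\xi_2).$$
Then $\|F\|^2$ is comparable to $1/(t\sigma^2)$. By (8), on the support of $\hat F$ the function $a$ is comparable to $\mu=e^{-2\pi^2t^2}$, with absolute constants.

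Translate $F$ to the centre of $\Omega$ and let $f$ be its restriction to $\Omega$. Complex vectors are admissible, since we are estimating the norm of a real matrix. Up to errors $O_{\sigma,t}(n^{-5})$ in norm, $Af$ equals $K*F$ and $A^TAf$ equals the periodization of $K*K*F$. The discrete Fourier coefficients of this periodization have modulus $a^2|\hat F|$.

For large $n$, then, $\|Af\|^2\ge c\mu^2/(t\sigma^2)$ and $\|Af\|^2\ge c\mu^2\|f\|^2$. By (10) and the bound on $\|D\|$,
$$\|D^{1/2}A^TAf\|^2\le C\mu^4t^2/\sigma^2\le C_1t^3\mu^2\|Af\|^2 .$$

Choose the least $t\ge1$ with $C_1t^3\mu^2\le1/(4k)$. Then $t\le C\sqrt{\log k}$, so $t$ is admissible, and $\mu^2\ge c/(kt^3)$. Since $(1-y)^{2k}\ge1-2ky$ for all real $y$,
$$\|(I-ADA^T)^kAf\|^2\ge\|Af\|^2-2k\|D^{1/2}A^TAf\|^2\ge\tfrac12\|Af\|^2\ge c\mu^2\|f\|^2 .\qquad∎$$

The same bound applies to the projected iteration (2), relative to $\|f_*-f_0\|^2$. Indeed, if $f_0>0$ and $f_*$ is close enough to $f_0$, the projection is inactive during the first $k$ steps.

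There is no conflict with [4, Theorem 4.1], which allows $o(N)$ exceptional directions: here a single vector at a corner restricts the step length. Our theorem concerns a fixed $D$ and makes no claim about conjugate gradients or varying preconditioners.

### 4.2 Splitting preconditioners under Dirichlet conditions

Theorem 2.1 does not apply directly, because the window hides part of the blurred image. As a result, $\|f\|_H$ can be much smaller than its periodic counterpart. We show that the discrepancy is confined to a thin frame.

Assume that $\sum_x|K_x|\le1$ and that, for some integers $1\le s\le m$:

- (a) $K_x=0$ for $|x|>m$;
- (b) $|\partial_1a|+|\partial_2a|\le m\sqrt{|a|^2+\alpha}$ on $\mathbb T^2$;
- (c) $|a(\xi)|^2\le\alpha$ for $|\xi|>s/m$.

Embed $\Omega$ in the torus of side $n'=n+2m$. Use $N'=n'^2$ in place of $N$ in the definitions of $\Lambda$ and $\tilde O$. We write $K$ also for convolution on this torus, and put $w=|a|^2+\alpha$ and $\|u\|_w^2=\|Ku\|^2+\alpha\|u\|^2$.

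For $f$ supported in $\Omega$ we have $Af=(Kf)|_\Omega$, hence $\|f\|_H\le\|f\|_w$. Integrating (b) along a segment gives
$$w(\zeta)\le e^{2m|\zeta-\xi|}w(\xi),\qquad|a(\zeta)-a(\xi)|\le\big(e^{m|\zeta-\xi|}-1\big)\sqrt{w(\xi)}. \tag{11}$$

**Lemma 4.1** *There is $\chi:\Omega\to[0,1]$, equal to 1 at distance more than $Cm\Lambda^7$ from the boundary, such that $\|\chi f\|_w\le3\|f\|_H$ for all $f$ supported in $\Omega$.*

**Proof.** Let $\beta=m\Lambda^6$ and $t_i=i(\beta+m)$ for $0\le i\le\Lambda$. Let $\chi_i=\theta\otimes\theta$, where $\theta$ is given by (6) with $(x_1,x_2)=(t_i,n-t_i)$; if $x_2\le x_1$, then $\chi_i=0$. Each $\chi_i$ is supported in $\Omega$, and $\chi_{i-1}=1$ within distance $m$ of the support of $\chi_i$.

In the Fourier basis, the commutator $[K,\chi_i]$, multiplied on the right by the circulant with symbol $w^{-1/2}$, has entries
$$\frac{a(\zeta)-a(\xi)}{\sqrt{w(\xi)}}\cdot\frac{\hat\chi_i(\zeta-\xi)}{N'} .$$
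By Lemma 2.3, the second factor has absolute row and column sums at most $\Lambda^2$.

For $|\zeta-\xi|\le\Lambda^3/\beta$, the first factor is at most $2\Lambda^{-3}$ by (11). This part has norm at most $2/\Lambda\le1/4$. By Lemma 2.3 the remaining part has Frobenius norm at most $CN'\Lambda\alpha^{-1/2}e^{-2\Lambda}\le1/4$. Thus $\|[K,\chi_i]u\|\le\frac12\|u\|_w$ for all $u$.

By (a) and the nesting of the supports,
$$K\chi_if=\chi_iKf+[K,\chi_i]\chi_{i-1}f .$$
The first term only involves $Kf$ inside $\Omega$. Therefore
$$\|\chi_if\|_w\le\|f\|_H+\tfrac12\|\chi_{i-1}f\|_w .$$
Since $\|\chi_0f\|_w\le\sqrt{2/\alpha}\,\|f\|_H$, iterating $\Lambda$ times proves the claim for $\chi=\chi_\Lambda$. ∎

**Theorem 4.2** *Under (a)–(c), the Dirichlet Hessian $H$ has a splitting preconditioner of distortion less than $10^4$ and width $\tilde O(s^2)$. Problem (1) is solved to accuracy $\varepsilon$ by $O(\log(2/\alpha\varepsilon))$ steps of (4), with $\tilde O((n+m)^2s^4)$ expected operations including the set-up.*

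**Proof.** *The interior.* Let $w'=\max\{w,2\alpha\}$, so that $w\le w'\le2w$. By (11), the steep set $S_r$ of $w'$ is empty for $r\le1/(2m)$. By (c), it always lies in $\{|\xi|\le s/m\}$, because $w'$ takes its minimum value elsewhere. Hence $\nu(w')\le4s^2$.

Apply Theorem 2.1 to $w'$, and keep only the coordinates of $X_L$ that are copies of pixels in $\Omega$. We obtain matrices $V_0$ and $B_0$, where $B_0$ has width $\tilde O(s^2)$. For $u$ supported in $\Omega$ they satisfy
$$V_0^TV_0=I,\qquad\|V_0^Tz\|_H\le\|B_0z\|,\qquad\|B_0V_0u\|^2\le8\|u\|_w^2. \tag{12}$$

*The frame.* Let $\Gamma=\{x\in\Omega:\chi(x)<1\}$. Tile the plane by $m\times m$ squares $Q$, and let $Q^*$ be the concentric square of side $3m$.

By (a), $(K_{x-y})_{x\in Q,\,y\in Q^*}$ is a submatrix of the circulant of period $4m$ with symbol $a$. Delete from this circulant the frequencies with $|\xi|>s/m$. By (c), the submatrix changes by at most $\sqrt\alpha$ in norm, and its rank becomes at most $(8s+1)^2$.

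Restrict its rows to $Q\cap\Omega$ and its columns to $Q^*\cap\Gamma$, and call the result $A_Q$. A QR factorization of its left low-rank factor, at cost $O(m^2s^4)$, gives a matrix $B_Q$ with at most $\min\{m^2,(8s+1)^2\}$ rows and $\|B_Qy\|=\|A_Qy\|$.

Let $B_1$ be the stack of all nonzero $B_Q$ and of $\sqrt\alpha\,I$. Each pixel lies in nine squares $Q^*$. So, for $y$ supported in $\Gamma$, the quantities $\|Ay\|$ and $(\sum_Q\|B_Qy\|^2)^{1/2}$ differ by at most $3\sqrt\alpha\,\|y\|$. It follows that
$$\tfrac14\|y\|_H\le\|B_1y\|\le4\|y\|_H. \tag{13}$$

Order the pixels of $\Gamma$ according to the antidiagonal of tiles on which they lie. Each antidiagonal contains $O(\Lambda^7)$ tiles whose $Q^*$ meets $\Gamma$. The rows of $B_Q$ reach at most two antidiagonals on either side of $Q$. Hence $B_1$ has width $O(s^2\Lambda^7)$.

*Assembly.* Define
$$Vf=\big(V_0\chi f,\ ((1-\chi)f)|_\Gamma\big),\qquad R(z,y)=V_0^Tz+y,\qquad B=\sqrt2\,\mathrm{diag}(B_0,4B_1).$$
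The matrices $V$ and $R$ are nonnegative, $RV=I$, and $B$ has full column rank. By (12) and (13),
$$\|R(z,y)\|_H\le\|B_0z\|+4\|B_1y\|\le\|B(z,y)\| .$$

Lemma 4.1 gives $\|\chi f\|_H\le\|\chi f\|_w\le3\|f\|_H$, and so $\|(1-\chi)f\|_H\le4\|f\|_H$. Therefore
$$\|BVf\|^2\le2\,(8\cdot9+16^3)\,\|f\|_H^2<10^4\|f\|_H^2 \qquad (f\ne0).$$
All matrices have $\tilde O(N')$ rows and columns and bounded entries, so Lemma 2.2 applies. ∎

**Corollary 4.1** *For the Gaussian PSF with $1\le\sigma\le n$ and Dirichlet boundary conditions, (1) is solved to accuracy $\varepsilon$ by $O(\log(2/\alpha\varepsilon))$ steps of (4). The expected number of operations is $\tilde O(N)$, uniformly in $\sigma$, in the data and in the box.*

**Proof.** Differentiate the series in (8), and separate the terms with $\sigma|\xi+j|\le\sqrt\ell$ from the others. This gives $|\hat p'|\le C\sigma\sqrt\ell\,(\hat p+\sqrt\alpha)$. Since $\hat p\le1$,
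$$|\partial_1a|+|\partial_2a|\le C\sigma\sqrt\ell\,(a+\sqrt\alpha).$$
By (8) again, $a\le\sqrt\alpha/2$ for $|\xi|\ge\sqrt\ell/\sigma$.

Truncate $K$ at $m=\lceil C_2\sigma\sqrt\ell\rceil$, with $C_2$ a large absolute constant. The discarded tail satisfies $\sum K_x\le\sqrt\alpha/2$ and $\sum|x|K_x\le\sigma\sqrt\alpha$. The truncated PSF therefore satisfies (a)–(c) with $s=\min\{m,\lceil m\sqrt\ell/\sigma\rceil\}=O(\ell)$, and $(n+m)^2=\tilde O(N)$.

Truncation changes $A$ by at most $\sqrt\alpha/2$ in norm, so it changes $\|\cdot\|_H$ by a factor between $1/2$ and $3/2$. The preconditioner of Theorem 4.2 thus serves for the exact $H$, with bounded distortion. Products with the exact $A$ are computed by FFT. ∎

To compare the two approaches, take exact data from a nonnegative object and ask for a residual of at most $2\delta\|f_*-f_0\|$, with $\delta$ small. In the regime of Theorem 4.1, a fixed circulant needs at least a constant times $\delta^{-2}\log^{-3/2}(1/\delta)$ steps in the worst case. Iteration (4), started at zero with $\alpha=\delta^2$ and $\varepsilon=\delta$, needs $O(\log(1/\delta))$ steps, each of nearly linear expected cost.

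## 5 Conclusions

For two-dimensional Gaussian blur with Dirichlet conditions, we have answered the question raised by [4]. In the regime of Theorem 4.1, a fixed circulant gains at most a logarithmic factor over plain Landweber in the worst case. A preconditioner that splits pixels gives a contraction factor independent of the image size, the blur width and the regularization parameter. It makes the constrained Tikhonov solution computable at the cost of an FFT, up to polylogarithmic factors.

Under periodic conditions the same cost is attained for every blur with a polylogarithmic steepness number.

Three questions remain open. Our Dirichlet analysis is two-dimensional and does not cover PSFs with heavy tails, such as the turbulence PSF. For transfer functions that vanish on curves, our nearly linear bounds concern the weighted problem and not (1) itself. Finally, a practical method would need much smaller overlaps and a simpler inner solver than those used in the proofs.
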